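\documentclass{article}
\usepackage{fullpage}
\usepackage[title]{appendix}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{mydef}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
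\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\val}{val}

\title{\textbf{A Sharp Threshold for Pure Equilibria in\\ Exact Universal Adversarial Direction Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal adversarial directions (UADs) attack a classifier by moving all inputs along one shared direction, with a magnitude chosen separately for each input. Choi and Farnia explained their transferability by exhibiting a Nash equilibrium in which the adversary plays a single direction. Their theorem, however, replaces the loss by its linearization and assumes that a set of gradient matrices is convex. In this work, we remove both restrictions. For a $\rho$-smooth loss, a magnitude penalty $\lambda$ and any compact class of classifiers, we prove that the adversary of the \emph{exact} game has a unique optimal strategy, and that this strategy is pure, whenever
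\[
\frac{\rho}{\lambda}\;\le\;\frac{\sigma_1-\sigma_2}{\sigma_1+\sqrt{\sigma_1^2+\sigma_2^2}}.
\]
Here $\sigma_1>\sigma_2$ are the leading singular values of the input gradients under an optimal, possibly randomized, classifier. The threshold is sharp for every spectrum, and we also determine it for attacks of every rank. For a repeated top singular value, we show that the equilibrium directions form a low-dimensional curved set, whose linear span can be almost the whole space. The theorem of Choi and Farnia follows from the case $\rho=0$. Finally, we prove a pure equilibrium theorem for the game with a small hard bound on the magnitudes, where the relevant direction is the $L_1$ principal component.
\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) can be misled by small changes to their inputs \cite{szegedy}, and one perturbation vector is often enough to mislead them on most samples \cite{moosavi}. An attacker who does not know the target network needs such a perturbation to transfer between classifiers. The adversarial example game of \cite{bose} expresses this requirement as a max-min problem. If the game has a Nash equilibrium with a pure adversary strategy, then a single attack, even when announced in advance, guarantees as much against the whole class as any randomized attack.

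Choi and Farnia \cite{choi} observed that a classifier can undo a fixed universal perturbation by shifting its input. They introduced \emph{universal adversarial directions (UADs)}, in which the samples share a direction but not a magnitude. Their main theorem gives a pure equilibrium strategy for the UAD adversary when the gradient matrix of the optimal classifier has a simple top singular value. When that singular value has multiplicity $k$, it gives a mixed strategy inside a $k$-dimensional subspace.

The theorem has two limitations. First, it concerns an approximate game, in which the loss is linearized so that the adversary's problem becomes principal component analysis (PCA). Closeness of payoffs transfers approximate equilibria to the original game, but does not give an exact one. Second, it assumes that a set of matrices depending quadratically on the gradients is convex, which can fail even for linear classifiers. This leaves the following question open:\vspace{1mm}

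\emph{When does the UAD game have a pure equilibrium strategy for the adversary if the loss is not approximated?}\vspace{1mm}

We answer the question in terms of the two quantities already used in \cite{choi}: the singular values of the gradients at the clean samples, and the ratio $\kappa=\rho/\lambda$ of the smoothness of the loss to the penalty on magnitudes. We give a closed-form threshold on $\kappa$ up to which a pure equilibrium strategy exists. The threshold depends on neither the dimension nor the sample size, and the classifier class need not be convex. The result extends to adversaries that choose an $r$-dimensional subspace, a model suggested in \cite{choi}.

We then prove a matching converse. For every spectrum with a gap and every $\kappa$ above the threshold, there is a game whose linearization has a pure equilibrium while the game itself has none. We also show that the subspace conclusion of \cite{choi} can fail for every $\kappa>0$, and we prove the statement that replaces it. Our contributions are the following:
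\begin{itemize}[leftmargin=7mm]
\item Establishing existence and uniqueness of a pure equilibrium strategy in exact UAD games of every rank, without convexity (Theorem~\ref{thm:main}a)
\item Showing that the threshold is optimal for every spectrum, including its endpoint (Theorem~\ref{thm:sharp}a)
\item Describing the equilibria when the top singular value is repeated (Theorems~\ref{thm:main}b and~\ref{thm:sharp}b), and giving a pure attack with a guarantee that needs no spectral gap (Proposition~\ref{prop:nogap})
\item Obtaining pure equilibria under a small hard bound on the magnitudes (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Related Work}
Equilibria between classifiers and sample-wise attackers are studied in \cite{bose,pinot,pal,meunier}. Those attackers are not tied to a common direction, which is the constraint that makes the UAD adversary's problem non-convex. The closest result to ours is \cite[Theorem 2]{choi}, recalled in Section~\ref{sec:prelim}. Quadratic games of the same kind arise in worst-case PCA. Wang et al.\ \cite{wang} prove that an eigengap at a least favorable mixture makes the convex relaxation tight in every rank, and Xu et al.\ \cite{xu} use a similar condition for fairness-regularized PCA. The idea of imposing the gap at an optimal mixture, and in essence the case $\kappa=0$ of Theorem~\ref{thm:main}a, are thus known. Our subject is the case $\kappa>0$, where the payoff is not quadratic and a positive gap no longer suffices.

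A best response of our adversary maximizes a strongly concave function under a rank constraint. The optimality conditions in Lemma~\ref{lem:opt} are versions of those of Barber and Ha \cite{barber} and Ha, Liu and Barber \cite{ha}; see also \cite{uschmajew}. Bounds that are linear in a projection matrix, as in Lemma~\ref{lem:model}, appear in \cite{bertsimas}. In our notation, the global guarantee of \cite{ha} requires $\kappa<1/3$ and a small gradient at the unknown optimizer. The sharp rank-one constant $1/2$ of \cite{zhang19,zhang21} assumes that the unconstrained optimizer has rank one. Our condition involves only the gradients at the unperturbed data. Sharp landscape conditions are also known for nuclear-norm regularization \cite{ouyang}, and Hu \cite{hu} compares curvature with a spectral gap for low-rank metric updates. The counterexamples in this literature exhibit spurious local solutions, which do not exclude a pure equilibrium. Our converse has to make every global best response exploitable, with a loss that is a sum over samples.

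\section{Preliminaries}\label{sec:prelim}
This section fixes the notation and recalls the result that we strengthen. Let $S=(\bx_i,y_i)_{i=1}^n$ be a dataset with $\bx_i\in\R^d$, let $\ell$ be a loss, and let $\F$ be a class of classifiers. Vector norms are Euclidean. We write
\[
h_{f,i}(\bz)=\ell\bigl(f(\bx_i+\bz),y_i\bigr),\qquad \bg_{f,i}=\nabla h_{f,i}(\bzero),\qquad L_S(f)=\frac1n\sum_{i=1}^n h_{f,i}(\bzero),
\]
and $G_S(f)$ is the $n\times d$ matrix with rows $\bg_{f,i}^\top/\sqrt n$. A direction is a unit vector $\bd$, identified with $-\bd$. Vectors of norm less than one, which \cite{choi} also allows, are weakly dominated in all the games below.

For $\eta>0$, the \emph{approximate UAD game} has the payoff
\begin{equation}\label{eq:approx}
L_S(f)+\eta\,\bd^\top G_S(f)^\top G_S(f)\,\bd ,
\end{equation}
which the adversary maximizes and the classifier minimizes. Theorem 2 of \cite{choi}, whose proof takes the loss to be nonnegative, assumes that the set
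\begin{equation}\label{eq:matrixset}
\bigl\{L_S(f)I_d+\eta\, G_S(f)^\top G_S(f):\ f\in\F\bigr\}
\end{equation}
is convex and compact. It states that if the top singular value of $G_S(f^*)$ has multiplicity at most $k$ for all minimizers $f^*$ of $L_S(f)+\eta\|G_S(f)\|_2^2$, then there is an equilibrium whose directions lie in a $k$-dimensional subspace. For $k=1$ the adversary's strategy is pure.

We work under compactness and the smoothness hypothesis that \cite[Proposition 1]{choi} uses to derive \eqref{eq:approx}.
\begin{assumption}\label{ass}
$\F$ is a compact metric space. Each $h_{f,i}(\bz)$ is continuous in $f$, and is differentiable in $\bz$ with a $\rho$-Lipschitz gradient.
\end{assumption}
Only the functions $h_{f,i}$ enter our arguments, so the results apply to any family with these properties.

\section{Exact Universal Adversarial Direction Games}
The payoff \eqref{eq:approx} is derived in \cite{choi} from a Lagrangian objective that charges $\frac\lambda2\tau^2$ for a magnitude $\tau$. We study that objective itself, and allow the adversary a subspace of any dimension.

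\begin{mydef}
Let $\lambda>\rho$ and $1\le r<d$. In the \emph{exact rank-$r$ UAD game}, the classifier chooses $f\in\F$, the adversary chooses an $r$-dimensional subspace $U\subset\R^d$, and the adversary receives
\begin{equation}\label{eq:payoff}
\Phi(f,U)=\frac1n\sum_{i=1}^n\ \max_{\bz_i\in U}\Bigl\{\ell\bigl(f(\bx_i+\bz_i),y_i\bigr)-\frac\lambda2\|\bz_i\|^2\Bigr\}.
\end{equation}
We call $\kappa=\rho/\lambda\in[0,1)$ the \emph{relative curvature} of the game.
\end{mydef}

For $r=1$ we have $\bz_i=\tau_i\bd$, and we write $\Phi(f,\bd)$. If the $h_{f,i}$ are affine, then $\kappa=0$ and $\Phi(f,\bd)$ equals \eqref{eq:approx} with $\eta=1/(2\lambda)$.

As in \cite{sinha}, the condition $\lambda>\rho$ makes the inner problems strongly concave. The payoff is therefore continuous (Appendix~\ref{app:aux}), and we extend it to mixed strategies by taking expectations. By Glicksberg's theorem \cite{glicksberg}, a zero-sum game with compact metric strategy spaces and a continuous payoff has a mixed Nash equilibrium. We denote the value by $\val_r$. The equilibria are the pairs of optimal strategies, and the optimal classifier strategies are the distributions $\mu$ on $\F$ that minimize
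\[
\V_r(\mu)=\max_{\dim U=r}\Phi(\mu,U).
\]
The \emph{spectrum} $\sigma_1(\mu)\ge\dots\ge\sigma_d(\mu)$ of $\mu$ consists of the square roots of the eigenvalues of
\[
\Sigma(\mu)=\E_{f\sim\mu}\bigl[G_S(f)^\top G_S(f)\bigr].
\]
For a deterministic classifier, these are the singular values of $G_S(f)$.

\section{Nash Equilibria in Exact UAD Games}
Our main theorem extends both parts of \cite[Theorem 2]{choi} to the exact game.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $\mu^*$ be any one optimal classifier strategy in the exact rank-$r$ UAD game, and let $\sigma_j=\sigma_j(\mu^*)$.
\begin{itemize}[leftmargin=7mm]
\item[(a)] Suppose that $\sigma_r>\sigma_{r+1}$ and
\begin{equation}\label{eq:gap}
\sigma_r-\sigma_{r+1}\ \ge\ \kappa\Biggl(\sigma_r+\sqrt{\sigma_r^2+\sigma_{r+1}^2+\frac{2}{1+\kappa}\sum_{j<r}\sigma_j^2}\,\Biggr).
\end{equation}
Then the adversary has exactly one optimal strategy, and it is a pure strategy $U^*$. In particular, $(\mu^*,U^*)$ is a Nash equilibrium. Moreover, $U^*$ is the only local maximizer of $\Phi(\mu^*,\cdot)$.
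\item[(b)] Suppose that $r=1$ and $(1+\kappa)\sigma_{k+1}<(1-2\kappa)\sigma_1$ for some $1\le k<d$. Then all optimal adversary strategies are supported on one compact set $K$ of unit vectors, which is a finite union of Lipschitz images of subsets of $\R^{k-1}$. If $\mathcal E_k$ is the span of $k$ leading eigenvectors of $\Sigma(\mu^*)$, then
\begin{equation}\label{eq:dist}
\operatorname{dist}(\bd,\mathcal E_k)\le\frac{\kappa\,\sigma_1}{\sigma_1-(1+\kappa)\sigma_{k+1}}\qquad\text{for all }\bd\in K.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For a single direction, \eqref{eq:gap} reads
\begin{equation}\label{eq:rankone}
\kappa\ \le\ \kappa^*:=\frac{\sigma_1-\sigma_2}{\sigma_1+\sqrt{\sigma_1^2+\sigma_2^2}} .
\end{equation}
At $\kappa=0$, part (a) asks only for a simple top singular value, and \eqref{eq:dist} places the equilibrium inside $\mathcal E_k$. Appendix~\ref{app:cor} deduces \cite[Theorem 2]{choi} in this way.

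Without convexity, the spectrum has to be measured at a mixed strategy. For example, take $n=1$ and the losses $\bg^\top\bz$ with $\bg$ on the unit circle. Every gradient matrix has $\sigma_2=0$. Yet every fixed direction is neutralized by some classifier, while a uniformly random direction has a positive payoff against all of them. The next corollary gives two settings in which the hypothesis can be checked without solving the mixed game.

\begin{cor}\label{cor}
Let Assumption~\ref{ass} hold.
\begin{itemize}[leftmargin=7mm]
\item[(a)] Suppose that $\F$ is a convex set of functions and $\ell$ is convex in its first argument. If the singular values of $G_S(f^*)$ satisfy the hypothesis of Theorem~\ref{thm:main}a for one minimizer $f^*\in\F$ of $\V_r(f)$, then there is a Nash equilibrium $(f^*,U^*)$ that is pure for both players.
\item[(b)] For arbitrary $\F$, suppose that $\sigma_r(\mu)>\sigma_{r+1}(\mu)$ for every distribution $\mu$ on the minimizers of $L_S$. Then the conclusion of Theorem~\ref{thm:main}a holds for all sufficiently large $\lambda$.
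\end{itemize}
\end{cor}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

If the empirical risk minimizer is unique, part (b) needs only a gap for the normally trained classifier, which is the quantity plotted in the experiments of \cite{choi}. When there is no gap, the adversary can replace randomization by a number of extra directions that does not depend on $d$, $n$ or the size of $\F$.

\begin{prop}\label{prop:nogap}
Under Assumption~\ref{ass}, let $\Gamma=\max_{f\in\F}\|G_S(f)\|_F$. For every $r\le k<d$, there is a $k$-dimensional subspace $W$ such that
\[
\min_{f\in\F}\Phi(f,W)\ \ge\ \val_r-\frac{r}{k+1}\cdot\frac{\Gamma^2}{2\lambda(1-\kappa)(1-\kappa^2)} .
\]
At $\kappa=0$, the error term cannot be improved for any $r$ and $k$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:nogap}.
\end{proof}

\section{Sharpness of the Equilibrium Conditions}
We next show that neither the threshold in Theorem~\ref{thm:main}a nor the curved set in Theorem~\ref{thm:main}b is an artifact of the proof. In both examples, $L_S(f)$ and $G_S(f)$ do not depend on $f$. The set \eqref{eq:matrixset} is then a single point, so the convexity and compactness hypotheses of \cite{choi} hold.

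\begin{theorem}\label{thm:sharp}
Let $0<\rho<\lambda$. There are games with the following properties, each satisfying Assumption~\ref{ass} with bounded nonnegative losses and with constant $L_S(f)$ and $G_S(f)$.
\begin{itemize}[leftmargin=7mm]
\item[(a)] Let $1\le r<d$, and let $\sigma_1\ge\dots\ge\sigma_d\ge0$ with $\sigma_r>0$ violate \eqref{eq:gap}. There is an exact rank-$r$ UAD game with this spectrum, a convex class and a convex loss, in which no Nash equilibrium has a pure adversary strategy.
\item[(b)] For every $d\ge3$, there is an exact rank-one UAD game with $\sigma_1=\sigma_2>\sigma_3=0$ in which the support of every optimal adversary strategy spans at least $d-2$ dimensions.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Hence a spectrum with $\sigma_r>\sigma_{r+1}$ guarantees a pure equilibrium strategy at relative curvature $\kappa$ \emph{if and only if} \eqref{eq:gap} holds. An individual game may of course have such an equilibrium beyond the threshold. Part (b) shows that an equilibrium confined to a plane in the approximate game can spread over almost all dimensions under arbitrarily small curvature.

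\section{Nash Equilibria in Norm-Bounded UAD Games}
Choi and Farnia also define a game with a hard bound on the magnitudes, whose payoff is
\begin{equation}\label{eq:hard}
\Phi^\epsilon(f,\bd)=\frac1n\sum_{i=1}^n\ \max_{|\tau_i|\le\epsilon}\ \ell\bigl(f(\bx_i+\tau_i\bd),y_i\bigr).
\end{equation}
Their equilibrium theorem does not cover it. Its first-order term is proportional to $\sum_i|\bg_{f,i}^\top\bd|$, the objective of $L_1$-PCA, which can be maximized by searching over sign patterns \cite{markopoulos}. We show that uniqueness of the best sign pattern takes the place of the spectral gap.

\begin{theorem}\label{thm:hard}
Consider the game \eqref{eq:hard} under Assumption~\ref{ass}.
\begin{itemize}[leftmargin=7mm]
\item[(a)] Suppose that all minimizers of $L_S$ have the same gradients $\bg_1,\dots,\bg_n$, not all zero, and that $\|\sum_i a_i\bg_i\|$ has a unique maximizer $a\in\{\pm1\}^n$ up to a global sign. Then for all sufficiently small $\epsilon>0$, the adversary has exactly one optimal strategy, and it is pure. As $\epsilon\to0$, it converges to the direction of $\sum_i a_i\bg_i$. The condition on sign patterns holds for Lebesgue-almost every $(\bg_1,\dots,\bg_n)$.
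\item[(b)] For every $\gamma\in(0,1]$, there is a game with $\rho=0$ and $\sigma_2(\mu)\le\sqrt2\,\gamma\,\sigma_1(\mu)$ for all $\mu$ that has no pure optimal adversary strategy for any $\epsilon>0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

Part (a) requires no convexity of the class or the loss. Part (b) shows that no positive upper bound on $\sigma_2/\sigma_1$ can replace its hypotheses. A threshold of the form \eqref{eq:rankone} therefore has no counterpart in this game.

\section{Numerical Examples}
Table~\ref{tab} evaluates \eqref{eq:rankone}; the entries come from the formula and not from experiments. The threshold always lies between $1/(1+\sqrt2)$ and $1/2$ times the relative gap $1-\sigma_2/\sigma_1$. For instance, if $(\sigma_1,\sigma_2)=(4,3)$, a pure equilibrium direction is guaranteed exactly when $\lambda\ge9\rho$. For a gradient matrix of rank one, the guarantee holds exactly when $\lambda\ge2\rho$.

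\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\sigma_2/\sigma_1$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $0.9$\\ \hline
$\kappa^*$ & $0.500$ & $0.369$ & $0.236$ & $0.111$ & $0.043$\\ \hline
\end{tabular}
\caption{Largest relative curvature that guarantees a pure equilibrium direction.}\label{tab}
\end{table}

\section{Conclusion}
We determined how much curvature of the loss a given gradient spectrum can tolerate before the UAD adversary may be forced to randomize. The answer holds for every rank and needs no convexity of the classifier class. We also described the equilibria under a repeated top singular value and under a small hard bound on the magnitudes. Our smoothness assumption excludes non-smooth activations such as ReLU, and we do not claim that the constants in Theorem~\ref{thm:main}b are optimal. Treating non-smooth networks and finding the largest admissible $\epsilon$ in Theorem~\ref{thm:hard} are natural next steps.

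\begin{appendices}
\section{Proofs}
\subsection{Notation and Auxiliary Lemmas}\label{app:aux}
Dividing the loss by $\lambda$ rescales the payoff and the spectrum, and preserves $\kappa$ and the equilibria. Unless $\lambda$ is displayed, we therefore take $\lambda=1$ and $\rho=\kappa$ in the penalized game. We put
\[
\alpha=1-\kappa,\qquad\beta=1+\kappa.
\]

A difference quotient of $h_{f,i}$ with step $t$ approximates the corresponding partial derivative within $\rho t/2$, uniformly in $f$. It follows that $h_{f,i}(\bz)$ and $\nabla h_{f,i}(\bz)$ are jointly continuous in $(f,\bz)$. For $\omega=(f,i)$, the function $\psi_\omega(\bz)=h_\omega(\bz)-\frac12\|\bz\|^2$ is $\alpha$-strongly concave and $\beta$-smooth. On a subspace $U$ it has a unique maximizer $\bz_\omega$, characterized by
\[
\bz_\omega\in U,\qquad \bq_\omega:=\nabla\psi_\omega(\bz_\omega)\in U^\perp .
\]
Strong concavity gives $\|\bz_\omega\|\le\|\bg_\omega\|/\alpha$. Being unique and uniformly bounded, the maximizer is continuous in $(f,U)$, and hence so are $\bq_\omega$ and $\Phi$. By continuity, every point in the support of an optimal strategy is a best response to every optimal strategy of the opponent.

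Fix a distribution $\mu$, and draw $\omega=(f,i)$ with $f\sim\mu$ and $i$ uniform and independent. Let $G$, $Z$ and $Q$ be the matrices with rows $\bg_\omega$, $\bz_\omega$ and $\bq_\omega$. Formally, $Z$ maps $\bv\in\R^d$ to the square-integrable random variable $\bz_\omega^\top\bv$, and likewise for $G$ and $Q$. Thus $Z^\top Q=\E[\bz_\omega\bq_\omega^\top]$ and $G^\top G=\Sigma(\mu)$. Finitely many such maps have their ranges in a common finite-dimensional space, so the usual matrix inequalities apply. The matrix $M=Z+Q$ has rows $\nabla h_\omega(\bz_\omega)$, and smoothness gives
\begin{equation}\label{eq:MG}
\|M-G\|_F\le\kappa\|Z\|_F .
\end{equation}
We write $P_U$ for the orthogonal projection onto $U$, and $B_c=cZ+Q$. The first lemma is the two-sided bound of \cite[Proposition 1]{choi}, centered at an arbitrary subspace instead of $U=\{\bzero\}$.

\begin{lemma}\label{lem:model}
For subspaces $U,U'$ of any dimensions, with $Z$ and $Q$ computed at $U$,
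\[
\frac1{2\beta}\bigl\langle B_\beta^\top B_\beta,\,P_{U'}-P_U\bigr\rangle\ \le\ \Phi(\mu,U')-\Phi(\mu,U)\ \le\ \frac1{2\alpha}\bigl\langle B_\alpha^\top B_\alpha,\,P_{U'}-P_U\bigr\rangle .
\]
\end{lemma}
\begin{proof}
Fix $\omega$. For $c>0$, let $\bb=c\bz_\omega+\bq_\omega$ and
\begin{equation}\label{eq:mc}
m_c(\bz)=\bq_\omega^\top(\bz-\bz_\omega)-\frac c2\|\bz-\bz_\omega\|^2=\bb^\top\bz-\frac c2\|\bz\|^2-\frac1{2c}\|P_U\bb\|^2 .
\end{equation}
The second equality uses $\bq_\omega^\top\bz_\omega=0$ and $P_U\bb=c\bz_\omega$. We have $m_\beta\le\psi_\omega-\psi_\omega(\bz_\omega)\le m_\alpha$. The maximum of $m_c$ over $U'$ is attained at $P_{U'}\bb/c$ and equals $(\|P_{U'}\bb\|^2-\|P_U\bb\|^2)/(2c)$. Averaging over $\omega$ proves the lemma.
\end{proof}

For $\dim U=r$, let $s_1\ge\dots\ge s_r$ be the singular values of $Z$ restricted to $U$, and let $\nu=\|Q\|_2$.

\begin{lemma}\label{lem:opt}
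Consider $\Phi(\mu,\cdot)$ on the $r$-dimensional subspaces. If $U$ is a local maximizer, then $Z^\top Q=0$ and $\nu\le\beta s_r$. If $Z^\top Q=0$ and $\nu\le\alpha s_r$, then $U$ is a global maximizer, and it is the only one when $\nu<\alpha s_r$.
\end{lemma}
\begin{proof}
Take unit vectors $\bu\in U$ and $\bw\in U^\perp$. Form $U'$ by rotating $\bu$ to $\bu\cos\theta+\bw\sin\theta$ and fixing $U\cap\bu^\perp$. At a local maximizer, the lower bound of Lemma~\ref{lem:model} gives
\[
2\beta\sin\theta\cos\theta\,\langle Z\bu,Q\bw\rangle+\sin^2\theta\,\bigl(\|Q\bw\|^2-\beta^2\|Z\bu\|^2\bigr)\le0
\]
for all small $\theta$ of either sign. Hence $\langle Z\bu,Q\bw\rangle=0$ and $\|Q\bw\|\le\beta\|Z\bu\|$. Since $Z$ vanishes on $U^\perp$ and $Q$ vanishes on $U$, the first claim follows.

If $Z^\top Q=0$, then $B_\alpha^\top B_\alpha=\alpha^2Z^\top Z+Q^\top Q$ is block diagonal. Its eigenvalues are at least $\alpha^2s_r^2$ on $U$ and at most $\nu^2$ on $U^\perp$. The upper bound of Lemma~\ref{lem:model} is then at most $(\nu^2-\alpha^2s_r^2)(r-\langle P_U,P_{U'}\rangle)/(2\alpha)$. The factor $r-\langle P_U,P_{U'}\rangle$ is positive for $U'\ne U$, which proves the second claim.
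\end{proof}

The threshold comes from the following quadratic program.

\begin{lemma}\label{lem:qp}
Let $\sigma_1\ge\dots\ge\sigma_{r+1}\ge0$ with $\alpha\sigma_r\ge\sigma_{r+1}$. On the half-space $\{\bt\in\R^{r+1}:t_{r+1}\ge\alpha t_r\}$, the function
\[
J(\bt)=\sum_{j\le r+1}(t_j-\sigma_j)^2-\kappa^2\sum_{j\le r}t_j^2
\]
has the unique minimizer
\[
\bar t_j=\frac{\sigma_j}{\alpha\beta}\quad(j<r),\qquad \bar t_r=\frac{\sigma_r+\alpha\sigma_{r+1}}{2\alpha},\qquad \bar t_{r+1}=\alpha\bar t_r .
\]
It satisfies $\bar t_1\ge\dots\ge\bar t_{r+1}\ge\sigma_{r+1}$ and
\begin{equation}\label{eq:Jmin}
2\alpha J(\bar\bt)=(\alpha\sigma_r-\sigma_{r+1})^2-\kappa^2\Bigl(\sigma_r^2+\sigma_{r+1}^2+\frac2\beta\sum_{j<r}\sigma_j^2\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
The function $J$ is strictly convex, with $\partial_jJ=2(\alpha\beta t_j-\sigma_j)$ for $j\le r$ and $\partial_{r+1}J=2(t_{r+1}-\sigma_{r+1})$. Substitution gives
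\[
\nabla J(\bar\bt)=(\sigma_r-\beta\sigma_{r+1})(\be_{r+1}-\alpha\be_r).
\]
The scalar factor is nonnegative, because $\beta\sigma_{r+1}\le\alpha\beta\sigma_r\le\sigma_r$. As $\bar\bt$ lies on the boundary of the half-space, it is the minimizer. The signs of the last two partial derivatives give $\bar t_r\le\sigma_r/(\alpha\beta)$ and $\bar t_{r+1}\ge\sigma_{r+1}$, which imply the ordering. Finally, $\bar\bt^\top\nabla J(\bar\bt)=0$ yields
\[
J(\bar\bt)=\sum_{j\le r+1}(\sigma_j^2-\sigma_j\bar t_j)=-\frac{\kappa^2}{\alpha\beta}\sum_{j<r}\sigma_j^2+\sigma_r^2+\sigma_{r+1}^2-\frac{(\sigma_r+\alpha\sigma_{r+1})^2}{2\alpha},
\]
which expands to \eqref{eq:Jmin}.
\end{proof}

Condition \eqref{eq:gap} implies $\alpha\sigma_r\ge\sigma_{r+1}$ and $J(\bar\bt)\ge0$. Equality in \eqref{eq:gap} gives $J(\bar\bt)=0$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the notation above with $\mu=\mu^*$.

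\paragraph{Part (a).} We need von Neumann's trace inequality with its equality case \cite{lewis}, in the following form. If $M$ and $G$ have nonincreasing singular values $t_j$ and $\sigma_j$, then $\|M-G\|_F^2\ge\sum_j(t_j-\sigma_j)^2$. Equality holds only if $M$ and $G$ have ordered singular value decompositions with the same orthogonal factors.

Let $\mathcal E_r$ be the leading $r$-dimensional eigenspace of $\Sigma(\mu^*)$, which is unique because $\sigma_r>\sigma_{r+1}$. We claim that every local maximizer $U$ of $\Phi(\mu^*,\cdot)$ satisfies
\begin{equation}\label{eq:dichotomy}
\text{either}\quad\nu<\alpha s_r,\qquad\text{or}\quad\nu=\alpha s_r\ \text{ and }\ U=\mathcal E_r .
\end{equation}
Suppose that $\nu\ge\alpha s_r$. By Lemma~\ref{lem:opt}, $\nu\le\beta s_r$ and $M^\top M=Z^\top Z+Q^\top Q$. So the singular values $t_1\ge\dots\ge t_d$ of $M$ are $s_1,\dots,s_r$ together with those of $Q$ on $U^\perp$, the largest of which is $\nu$. In particular, $s_j\le t_j$ for $j\le r$, and
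\[
t_{r+1}\ \ge\ \min\{s_r,\nu\}\ \ge\ \alpha\max\{s_r,\nu\}\ \ge\ \alpha t_r .
\]
The middle inequality uses $\alpha s_r\le\nu\le\beta s_r$ and $\alpha\beta\le1$. Now \eqref{eq:MG}, the trace inequality, Lemma~\ref{lem:qp} and \eqref{eq:gap} give
\[
0\ \ge\ \|M-G\|_F^2-\kappa^2\sum_{j\le r}s_j^2\ \ge\ \sum_{j\le d}(t_j-\sigma_j)^2-\kappa^2\sum_{j\le r}t_j^2\ \ge\ J(t_1,\dots,t_{r+1})\ \ge\ J(\bar\bt)\ \ge\ 0 .
\]
All these inequalities are therefore equalities. Since $J(\bar\bt)=0$ and $\sigma_r>\sigma_{r+1}$, formula \eqref{eq:Jmin} forces $\kappa>0$. Equality in the second step then gives $s_j=t_j$ for $j\le r$, and so $\nu=t_{r+1}$. Equality in the fourth step gives $t_j=\bar t_j$ for $j\le r+1$, and so $\nu=\alpha s_r<s_r$. Hence $U$ is the unique leading $r$-dimensional right singular subspace of $M$. The second step also forces equality in the trace inequality, which identifies this subspace with $\mathcal E_r$. This proves \eqref{eq:dichotomy}.

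By \eqref{eq:dichotomy} and Lemma~\ref{lem:opt}, every local maximizer is global. If there were two, neither could satisfy $\nu<\alpha s_r$, so both would equal $\mathcal E_r$. Thus there is exactly one, which we call $U^*$. An optimal adversary strategy exists, and each one is supported on the best responses to $\mu^*$. It must be the point mass at $U^*$.

\paragraph{Part (b).} The hypothesis implies $\sigma_1>0$ and $\kappa<1/2$. Let $K$ be the compact set of unit vectors that are best responses to $\mu^*$. It supports every optimal adversary strategy. For $\bd\in K$, write $Q_{\bd}$ and $s_{\bd}$ for $Q$ and $s_1=\|Z\|_F$ at $U=\R\bd$.

We first bound $s_{\bd}$ from below. Apply the lower bound of Lemma~\ref{lem:model} from $\{\bzero\}$ to a leading eigenvector of $\Sigma(\mu^*)$, and then from $\R\bd$ to $\{\bzero\}$. Since $\bd$ is a best response,
\[
\frac{\sigma_1^2}{2\beta}\ \le\ \Phi(\mu^*,\bd)-\Phi(\mu^*,\{\bzero\})\ \le\ \frac{\beta s_{\bd}^2}{2},\qquad\text{so}\qquad s_{\bd}\ge\frac{\sigma_1}{\beta}.
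\]
It follows that the $k$th singular value of $Q_{\bd}$ is less than $\alpha s_{\bd}$. Otherwise $M$ would have $k+1$ singular values of size at least $\alpha s_{\bd}$. Weyl's inequality and \eqref{eq:MG} would then give $\sigma_{k+1}\ge(1-2\kappa)s_{\bd}\ge(1-2\kappa)\sigma_1/\beta$, contrary to the hypothesis.

Any $\bd,\bd'\in K$ have the same payoff. The upper bound of Lemma~\ref{lem:model}, with $Z^\top Q=0$ and $Q_{\bd}\bd=0$, therefore gives
\begin{equation}\label{eq:cone}
\|Q_{\bd}(\bd'-\bd)\|^2\ \ge\ \alpha^2s_{\bd}^2\bigl(1-(\bd^\top\bd')^2\bigr)=\alpha^2s_{\bd}^2\,\frac{1+\bd^\top\bd'}2\,\|\bd'-\bd\|^2 .
\end{equation}
Fix $\bd_0\in K$, let $\zeta$ be the $k$th singular value of $Q_{\bd_0}$, and choose $c$ with $\zeta<c<\alpha s_{\bd_0}$. By \eqref{eq:cone} and continuity, $\|Q_{\bd_0}(\bd'-\bd)\|\ge c\|\bd'-\bd\|$ for all $\bd,\bd'\in K$ near $\bd_0$. If $\Pi_0$ projects onto $k-1$ leading right singular vectors of $Q_{\bd_0}$, we obtain
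\[
(c-\zeta)\|\bd'-\bd\|\le\|Q_{\bd_0}\|_2\,\|\Pi_0(\bd'-\bd)\| .
\]
So $\Pi_0$ has a Lipschitz inverse on a neighborhood of $\bd_0$ in $K$. Finitely many such neighborhoods cover $K$, which proves the first assertion.

For \eqref{eq:dist} we follow Wedin's argument \cite{wedin}. Fix $\bd\in K$, and put $s=s_{\bd}$ and $\bu=Z\bd/s$. Then $\|\bu\|=1$, $M\bd=s\bu$ and $M^\top\bu=s\bd$. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of $\mathcal E_k$ and $G\mathcal E_k$. The map $\Pi'G=G\Pi$ has norm $\sigma_{k+1}$, and $\|M-G\|_2\le\kappa s$. Hence
\[
s\|\Pi'\bu\|\le\sigma_{k+1}\|\Pi\bd\|+\kappa s,\qquad s\|\Pi\bd\|\le\sigma_{k+1}\|\Pi'\bu\|+\kappa s .
\]
Since $s\ge\sigma_1/\beta>\sigma_{k+1}$, the larger of $\|\Pi\bd\|$ and $\|\Pi'\bu\|$ is at most $\kappa/(1-\sigma_{k+1}/s)\le\kappa\sigma_1/(\sigma_1-\beta\sigma_{k+1})$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
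\paragraph{Part (a).} The payoff $\Phi(\cdot,U)$ is convex, being an average of maxima of convex functions. So the barycenter $\bar f\in\F$ of a finitely supported $\mu$ satisfies $\V_r(\bar f)\le\V_r(\mu)$. Finitely supported distributions are weakly dense, and $\V_r$ is weakly continuous because $\Phi$ is uniformly continuous. Thus the point mass at $f^*$ is optimal among all mixed strategies, and Theorem~\ref{thm:main}a applies to it.

\paragraph{Part (b).} Suppose that $\lambda_m\to\infty$ and that optimal strategies $\mu_m$ of the corresponding games violate the hypothesis of Theorem~\ref{thm:main}a. Lemma~\ref{lem:model}, centered at $\{\bzero\}$, gives
\[
0\le\Phi(f,U)-L_S(f)\le\frac{\|G_S(f)\|_F^2}{2(\lambda_m-\rho)} .
\]
Hence $\E_{\mu_m}L_S\to\min L_S$. A subsequence of $\mu_m$ converges weakly to a distribution on the minimizers of $L_S$, whose $r$th gap is positive. The spectra converge along this subsequence while $\rho/\lambda_m\to0$. So the hypothesis eventually holds, a contradiction. \qed

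\paragraph{The approximate game as a special case.} Assume the hypotheses of \cite[Theorem 2]{choi}. Since $L_S\ge0$ and \eqref{eq:matrixset} is compact, the pairs $(L_S(f),G_S(f))$ form a bounded set, and taking its closure does not enlarge \eqref{eq:matrixset}. Use this closure as the class, with the affine losses $L_S(f)+\bg_{f,i}^\top\bz$ and $\lambda=1/(2\eta)$. Assumption~\ref{ass} holds with $\rho=0$, and the payoff is \eqref{eq:approx}. By convexity and compactness of \eqref{eq:matrixset}, every mixed classifier has the same payoffs as some member of $\F$. A minimizer $f^*$ is therefore an optimal strategy, and Theorem~\ref{thm:main} with $\kappa=0$ gives both conclusions of \cite[Theorem 2]{choi}. The case $k=d$ needs only the existence of a mixed equilibrium.

\subsection{Proof of Proposition~\ref{prop:nogap}}\label{app:nogap}
Let $\pi^*$ be an optimal adversary strategy in the rank-$r$ game, and let $\Delta=\E_{U\sim\pi^*}P_U$. Then $0\preceq\Delta\preceq I$ and $\operatorname{Tr}\Delta=r$. Let $W$ be spanned by $k$ leading eigenvectors of $\Delta$. The remaining eigenvalues are at most $r/(k+1)$, so $\Delta-P_W\preceq\frac r{k+1}(I-P_W)$.

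Fix $f$, and compute $Z$, $Q$ and $M$ at $W$ for the point mass at $f$. Averaging the upper bound of Lemma~\ref{lem:model} over $U'\sim\pi^*$ gives
\[
\val_r\le\Phi(f,\pi^*)\le\Phi(f,W)+\frac{r}{k+1}\cdot\frac{\|Q\|_F^2}{2\alpha}.
\]
Since $\|M\|_F^2=\|Z\|_F^2+\|Q\|_F^2$, the Cauchy--Schwarz inequality and \eqref{eq:MG} yield
\[
\kappa\|Z\|_F+\sqrt{1-\kappa^2}\,\|Q\|_F\le\|M\|_F\le\|G\|_F+\kappa\|Z\|_F .
\]
Thus $\|Q\|_F^2\le\Gamma^2/(1-\kappa^2)$, and restoring $\lambda$ gives the bound.

For tightness, take $n=1$, $d=k+1$ and the losses $\bg^\top\bz$ with $\|\bg\|=\Gamma$. A uniformly random $r$-dimensional subspace earns $\frac r{k+1}\cdot\frac{\Gamma^2}{2\lambda}$ against every $\bg$. Every $k$-dimensional $W$ earns zero against $\bg\perp W$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\paragraph{Cutoffs.} Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $0<\gamma\le1$, $\bp\in\R^d$ and $m\in\R$, define the standard logarithmic cutoff
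\[
\chi_{\bp,m}(\bz)=\chi_0\bigl(\gamma\log\|\bz-\bp\|+m\bigr),\qquad\chi_{\bp,m}(\bp)=1.
\]
Its gradient is $O(\gamma/\|\bz-\bp\|)$ and its Hessian is $O(\gamma/\|\bz-\bp\|^2)$. Suppose that $\phi=O(\|\bz-\bp\|^2)$ and $\nabla\phi=O(\|\bz-\bp\|)$ on the annulus where the cutoff varies. The product rule then gives, uniformly in $\bz$,
\begin{equation}\label{eq:cutoff}
\nabla^2(\chi_{\bp,m}\phi)=\chi_{\bp,m}\nabla^2\phi+O(\gamma).
\end{equation}

\paragraph{From losses to classifiers.} It suffices to construct smooth functions $\tilde h_{w,i}$, continuous in a compact parameter $w$, with three properties: they vanish at $\bzero$, their gradients at $\bzero$ do not depend on $w$, and their Hessians have norm at most some $\kappa'<\kappa$.

Indeed, $\chi_{\bzero,-2}$ equals $1$ for $\|\bz\|\le e^{1/\gamma}$ and vanishes for $\|\bz\|\ge e^{2/\gamma}$. For small $\gamma$, \eqref{eq:cutoff} shows that the Hessian of $\chi_{\bzero,-2}\tilde h_{w,i}$ has norm at most $\kappa$. Place the points $\bx_i$ more than $2e^{2/\gamma}$ apart, and set $y_i=0$, $\ell(\hat y,y)=|\hat y-y|$ and
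\[
f_w(\bx)=C+\sum_{i}(\chi_{\bzero,-2}\tilde h_{w,i})(\bx-\bx_i),
\]
with $C$ large enough that every $f_w$ is positive. Assumption~\ref{ass} holds, and $h_{f_w,i}=C+\tilde h_{w,i}$ on the ball of radius $e^{1/\gamma}$. For small $\gamma$, this ball contains the inner maximizers of both families, since their norms are at most $\|\nabla\tilde h_{w,i}(\bzero)\|/\alpha$. So the two games differ by the constant $C$, which we omit. If $\tilde h_{w,i}$ is affine in $w$ on a convex set, the class $\{f_w\}$ is convex.

\paragraph{Part (a), Step 1: a quadratic loss at the threshold.} The right side of \eqref{eq:gap} is continuous in $\kappa$ and vanishes at $0$. Hence equality holds at some $\kappa_0\in[0,\kappa)$. Let $\alpha_0=1-\kappa_0$, and take $\bar\bt$ from Lemma~\ref{lem:qp} at $\kappa_0$. Extend it by $\bar t_j=\sigma_j$ for $j>r+1$, and put
\[
\bsig=(\sigma_1,\dots,\sigma_d),\qquad\bp=(\bar t_1,\dots,\bar t_r,0,\dots,0).
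\]
The entries of $\bar\bt$ are nonincreasing, and $\bar t_r>0$. The identity $J(\bar\bt)=0$ says that $\|\bar\bt-\bsig\|=\kappa_0\|\bp\|$. So there is a symmetric $A$ with $\|A\|_2\le\kappa_0$ and $A\bp=\bar\bt-\bsig$, namely $\kappa_0$ times a reflection or the identity. The function
\[
h_0(\bz)=\bsig^\top\bz+\tfrac12\bz^\top A\bz
\]
has gradient $\bsig$ at $\bzero$ and gradient $\bar\bt$ at $\bp$.

We index the samples by the $2^d$ diagonal sign matrices $D$, and let $\E_D$ denote the uniform average. For a function $h$, the losses $h(D\bz)$ have the payoff
\[
F_h(U)=\E_D\max_{\bz\in U}\bigl\{h(D\bz)-\tfrac12\|\bz\|^2\bigr\}.
\]
Note that $\E_D[D\bu\bv^\top D]=\diag(u_jv_j)$. For $h=h_0$ this gives $G^\top G=\diag(\sigma_j^2)$. At $U_0=\spn(\be_1,\dots,\be_r)$ we have $\bz_D=D\bp$ and $\bq_D=D(\bar\bt-\bp)$. Consequently $Z^\top Q=0$, $s_r=\bar t_r$ and $\nu=\bar t_{r+1}=\alpha_0s_r$. By Lemma~\ref{lem:opt} with curvature $\kappa_0$, the subspace $U_0$ maximizes $F_{h_0}$.

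\paragraph{Step 2: making all coordinate subspaces suboptimal.} Choose $\kappa_1\in(\kappa_0,\kappa)$ and set
\[
h(\bz)=h_0(\bz)+\tfrac12\,\chi_{\bp,1}(\bz)\,(\bz-\bp)^\top(\kappa_1I-A)(\bz-\bp).
\]
By \eqref{eq:cutoff}, $\nabla^2h=(1-\chi_{\bp,1})A+\chi_{\bp,1}\kappa_1I+O(\gamma)$. Fix $\gamma$ so small that $\sup\|\nabla^2h\|_2<\kappa$ and $e^{-1/\gamma}<\bar t_r$.

The modification is supported within distance $e^{-1/\gamma}$ of $\bp$. This ball misses the origin and every $r$-dimensional coordinate subspace other than $U_0$. The value and gradient at $\bp$ are unchanged, so the inner maximizers and the payoff at $U_0$ are unchanged too. Hence every $r$-dimensional coordinate subspace $U$ satisfies
\[
F_h(U)=F_{h_0}(U)\le F_{h_0}(U_0)=F_h(U_0).
\]

Let $U_\theta$ be obtained from $U_0$ by rotating $\be_r$ toward $\be_{r+1}$ through the angle $\theta$, and let $c=1-\kappa_1<\alpha_0$. Near $\bp$ we have $\nabla^2h=\kappa_1I$. So near $D\bp$, the increment of the $D$th inner objective equals the function $m_c$ of \eqref{eq:mc}. The maximizer of $m_c$ on $U_\theta$ tends to $D\bp$ as $\theta\to0$. For small $\theta\ne0$, evaluating at this point gives
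\[
F_h(U_\theta)-F_h(U_0)\ \ge\ \frac1{2c}\bigl\langle B_c^\top B_c,\,P_{U_\theta}-P_{U_0}\bigr\rangle=\frac{\sin^2\theta}{2c}\,(\alpha_0^2-c^2)\,\bar t_r^{\,2}>0 .
\]
Thus no coordinate subspace maximizes $F_h$.

\paragraph{Step 3: the classifier class.} Let $\xi(\bz)=(z_j-\sin z_j)_{j=1}^d$. This map is injective, has bounded second derivatives, and vanishes at $\bzero$ together with its derivative. Define
\[
\tilde h_{w,D}(\bz)=h(D\bz)+\bw_D^\top\xi(D\bz),\qquad w\in\mathcal W=\Bigl\{(\bw_D)_D:\ \sum_D\bw_D=\bzero,\ \ \|\bw_D\|\le\gamma'\Bigr\}.
\]
For small $\gamma'>0$, this family has the three properties required above. It is affine in $w$, and its spectrum is $\bsig$ for every $w$.

We claim that the value of the game is $\max F_h$. The classifier $w=0$ concedes at most this amount. Conversely, let $U^\star$ maximize $F_h$. For a sign matrix $E$, let $\bu_E$ maximize $h(\bu)-\frac12\|\bu\|^2$ over $EU^\star$. Let the adversary play $D'U^\star$ for a uniformly random sign matrix $D'$, and use on sample $D$ the feasible perturbation $D\bu_{DD'}\in D'U^\star$. The product $DD'$ is uniform and independent of $D$. So against any $w$, the expected payoff is at least
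\[
F_h(U^\star)+(\E_D\bw_D)^\top\,\E_E\,\xi(\bu_E)=F_h(U^\star).
\]

Now suppose that a pure strategy $U$ is optimal. Then $\Phi(f_w,U)\ge\max F_h$ for all $w$. Hence $U$ maximizes $F_h$, and $w=0$ minimizes $\Phi(f_w,U)$ over $\mathcal W$. Let $\bz_D\in U$ be the inner maximizers at $w=0$. They are unique and remain bounded as $w$ varies. By Danskin's theorem, the derivative of the payoff at $0$ in the direction $w$ is $\E_D[\bw_D^\top\xi(D\bz_D)]$. Since $\mathcal W=-\mathcal W$, it vanishes for all $w\in\mathcal W$. Therefore $\xi(D\bz_D)$ does not depend on $D$, and injectivity gives $\bz_D=D\bu$ for a single vector $\bu$.

The vectors $D\bu$ lie in $U$ and span the coordinate subspace given by the support of $\bu$. So $\bu$ has at most $r$ nonzero entries, and all $\bz_D$ lie in one $r$-dimensional coordinate subspace $U'$. Then $F_h(U')\ge F_h(U)=\max F_h$, contradicting Step 2.

\paragraph{Part (b).} Choose distinct unit vectors $\bv_3,\dots,\bv_d$ in the open positive quadrant of the plane $\spn(\be_1,\be_2)$, and let $c_j=\be_1^\top\bv_j>0$. Choose smooth functions $b_j$ on this plane, compactly supported in the open quadrant, with $b_j(c_j\bv_j)=1$. Take their supports so small that no line through the origin meets two of them. We use two samples and classifiers $f_3,\dots,f_d$ with
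\[
\tilde h_{j,1}(\bz)=z_1+\gamma'\,b_j(z_1,z_2)\sin z_j,\qquad \tilde h_{j,2}(\bz)=z_2 .
\]
For small $\gamma'>0$, the family has the three required properties, and $G^\top G=\frac12\diag(1,1,0,\dots,0)$.

Let $C_j$ be the set of directions $\bd$ such that $\delta_j\ne0$ and $\R(\delta_1,\delta_2)$ meets the support of $b_j$. For $\bd\notin C_j$,
\begin{equation}\label{eq:outside}
\Phi(f_j,\bd)=\tfrac14(\delta_1^2+\delta_2^2)\le\tfrac14 .
\end{equation}
Consider $\bd=\bv_j\cos\theta+\be_j\sin\theta$ for small $\theta>0$. Using the magnitude $c_j$ on the first sample gives $\Phi(f_j,\bd)\ge\frac14+\frac12\gamma'c_j\theta-O(\theta^2)$. Against every other classifier, the payoff is $\frac14-O(\theta^2)$. Each $\mu$ gives positive weight to some $f_j$, so $\V_1(\mu)>\frac14$, and the value exceeds $\frac14$. By \eqref{eq:outside}, the support of every optimal adversary strategy contains a point $\bd^{(j)}\in C_j$ for each $j$. This point is a best response to an optimal classifier strategy.

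Let $\bd'$ be the orthogonal projection of $\bd^{(j)}$ onto $\spn(\be_1,\be_2,\be_j)$. For $m\ne j$, the function $b_m$ vanishes on the line spanned by the first two coordinates of $\bd^{(j)}$. So every loss takes the same value at $\tau\bd'$ as at $\tau\bd^{(j)}$. If $\bd'\ne\bd^{(j)}$, the penalty at $\tau\bd'$ is strictly smaller for $\tau\ne0$. The optimal magnitude on the second sample is $\delta^{(j)}_2\ne0$, so the line $\R\bd'$ would do strictly better against every classifier. Hence $\bd^{(j)}\in\spn(\be_1,\be_2,\be_j)$. As its $j$th coordinate is nonzero, the vectors $\bd^{(3)},\dots,\bd^{(d)}$ are linearly independent. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
\paragraph{Part (a).} Let $\bar\bg=\frac1n\sum_ia_i\bg_i\ne\bzero$ and $\bv=\bar\bg/\|\bar\bg\|$. On the unit sphere, the function
\[
F(\bd)=\frac1n\sum_i|\bg_i^\top\bd|=\max_{a'\in\{\pm1\}^n}\frac1n\sum_ia_i'\,\bg_i^\top\bd
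\]
attains its maximum only at $\pm\bv$. Also, $a_i\bg_i^\top\bv>0$ for every $i$. Otherwise, flipping $a_i$ would not decrease the inner product of the signed sum with $\bv$, and would produce a maximizing pattern different from $\pm a$.

The payoff $\Phi^\epsilon$ is continuous, so there is a mixed equilibrium $(\mu_\epsilon,\pi_\epsilon)$. By smoothness,
\[
\Bigl|\Phi^\epsilon(f,\bd)-L_S(f)-\frac\epsilon n\sum_i|\bg_{f,i}^\top\bd|\Bigr|\le\frac{\rho\epsilon^2}2 .
\]
Every $f$ in the support of $\mu_\epsilon$ is a best response to $\pi_\epsilon$, so $L_S(f)\le\min L_S+O(\epsilon)$. By compactness, $\bg_{f,i}\to\bg_i$ uniformly over this support as $\epsilon\to0$. Hence $(\Phi^\epsilon(\mu_\epsilon,\cdot)-\E_{\mu_\epsilon}L_S)/\epsilon$ converges uniformly to $F$. After a choice of sign, all best responses to $\mu_\epsilon$ therefore converge uniformly to $\bv$.

Define the $\rho$-smooth function $H(\bz)=\E_{f\sim\mu_\epsilon}\frac1n\sum_ih_{f,i}(a_i\bz)$. For every unit $\bd$ we have $\Phi^\epsilon(\mu_\epsilon,\bd)\ge H(\epsilon\bd)$. Equality holds when $\bd$ lies in a small fixed neighborhood of $\bv$ and $\epsilon$ is small. Indeed, for $f$ in the support of $\mu_\epsilon$, each map $\tau\mapsto h_{f,i}(a_i\tau\bd)$ is then increasing on $[-\epsilon,\epsilon]$. So every best response $\bd$, with the sign chosen above, maximizes $H(\epsilon\,\cdot)$ on the unit sphere.

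We conclude with the usual argument for optimization over a small ball (cf.\ \cite{polyak}). There is a multiplier $\lambda'$ with $\nabla H(\epsilon\bd)=\lambda'\epsilon\bd$, and $\lambda'\epsilon=\bd^\top\nabla H(\epsilon\bd)\to\|\bar\bg\|>0$. For small $\epsilon$ we thus have $\lambda'>\rho$. The function $H(\bz)-\frac{\lambda'}2\|\bz\|^2$ is then strictly concave and stationary at $\epsilon\bd$. Hence $\bd$ is the only maximizer of $H(\epsilon\,\cdot)$ on the sphere. The best response to $\mu_\epsilon$ is therefore a single direction, and every optimal adversary strategy is the point mass at it.

Finally, if $a'\ne\pm a''$, then $\|\sum_ia_i'\bg_i\|^2-\|\sum_ia_i''\bg_i\|^2$ is a nonzero polynomial in the gradients. Ties between such patterns thus occur only on a null set.

\paragraph{Part (b).} Take $d=n=2$, $\bx_i=\bzero$, $y_i=i$ and $\ell(\hat{\mathbf y},y)=\hat y_y$. For $|t|\le\gamma$, let $f_t(\bx)=(x_1+tx_2,\ \gamma x_2)$. Every $\mu$ has $\Sigma(\mu)_{11}=\frac12$ and $\Sigma(\mu)_{22}\le\gamma^2$, so $\sigma_2(\mu)\le\sqrt2\,\gamma\,\sigma_1(\mu)$. The payoff is
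\[
\Phi^\epsilon(f_t,\bd)=\frac\epsilon2\bigl(|\delta_1+t\delta_2|+\gamma|\delta_2|\bigr).
\]
Against $t=0$, its maximum is $\frac\epsilon2\sqrt{1+\gamma^2}$, attained only at the two directions $\bd_\pm=(1,\pm\gamma)/\sqrt{1+\gamma^2}$. Their uniform mixture earns the same amount against every $t$, so this amount is the value. A pure optimal strategy would have to be $\bd_+$ or $\bd_-$. But $\bd_\pm$ earns only $\epsilon/(2\sqrt{1+\gamma^2})$ against $t=\mp\gamma$. \qed

\end{appendices}
\end{document}
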